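# Geometry-Free Minimax Dynamic Regret for Moving Target Tracking Based on Time-of-Arrival Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the dynamic regret of tracking a target in $\mathbb R^n$ from noisy time-of-arrival (TOA) measurements taken by $m$ anchors. The known bound for online gradient descent (OGD) is of order $1+V+\sigma T$, where $V$ is the path length, $\sigma$ the noise level and $T$ the horizon. It requires small noise and a slow target that starts at a known point and avoids the anchors, and its constants depend on the anchor geometry. We give trackers that need none of these assumptions and whose bounds contain only absolute constants. The main tool is an update that halves the range error from any starting point, up to a noise term of order $\sigma\sqrt n$. One update per round gives regret $10mS+O(n\sigma^2T)$ with high probability, where $S$ is the sum of squared step lengths. A multiscale version has expected regret within $O(mS+(n^2\sigma^4mV^2T)^{1/3})$ of that of a tracker that is told the true trajectory. With the variations measured on the range vectors, we prove that this excess is minimax optimal up to an absolute constant, for every anchor configuration, once $\sigma$ is small enough. We also show that OGD itself can have linear regret when the speed assumption is dropped.**

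## I. Introduction

Tracking a moving target from range measurements can be posed as an online optimization problem. In each round the tracker predicts the target location and then suffers a least-squares loss built from new TOA measurements. Its *dynamic regret* is its cumulative loss minus that of the per-round minimizers. The loss is non-convex and non-smooth, and it can have spurious local minima.

Pun and So [1, Theorem 2] proved a regret bound of order $1+V+\sigma T$ for OGD by keeping the iterates in a region of local strong convexity. Their journal paper [2] bounds the cumulative position error in the same way, and the online Newton method of [3] also has a local guarantee. For strongly convex and smooth losses, the path-length bound of [4] has been improved to a squared-path-length bound [5], [6]. Within the framework of [1], this would give the order $1+S+\sigma^2T$, but with the same hypotheses and with geometry-dependent constants. Rates of the form $T^{1/3}V^{2/3}$ are known, up to logarithms, for a directly observed scalar sequence [7] and for exp-concave losses [8]. The TOA loss is not exp-concave. For a static target, [9] gives estimators that are efficient as $m\to\infty$, under regularity conditions on the anchors. It is asked in [1] whether the assumptions on path variation and noise power can be removed.

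We answer this question and determine the minimax regret. The argument has two steps. First, we construct an update for static localization that contracts globally, at a rate independent of the anchors, and we show that its noise term is governed by $n$ rather than $m$ (Theorem 1). Second, we turn this update into trackers. Running it once per round improves the bound of [1] and removes its hypotheses on noise level, speed, initialization and distance to the anchors (Theorem 2). Running it on several time scales reduces the regret to an unavoidable noise floor plus an excess term (Theorem 3), which we match with a lower bound (Theorem 4). The change of algorithm is necessary, as Example 1 shows.

Several ingredients come from earlier work. Squared-range least squares was solved globally in [10] using [11], and weights based on the current distances appear in [12], [13]. Our inner iteration is of GLM-tron type [14]. Our packing lemma is a variant of the local Hellinger entropy bound for mixtures in [15, Theorem 2]. We select time scales by the rule of Lepski, Mammen and Spokoiny [16], aggregate by exponential weights [17], and use Assouad's method [18] for the lower bound. The form of the excess term is that found by Baby and Wang [7] in the scalar case. As far as we know, the contraction theorem and the resulting TOA regret bounds are new.

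Section II fixes the model. Section III treats static localization and Section IV proves the regret bounds. Section V gives examples. Throughout, $\|\cdot\|$ is the Euclidean norm, and $c,C,C_0,C_1$ are positive *absolute* constants. The values of $c$ and $C$ may change between occurrences.

## II. Problem Formulation and Preliminaries

Let $a_1,\dots,a_m\in\mathbb R^n$ be the anchors and let
$$d(x):=(\|x-a_1\|,\dots,\|x-a_m\|)$$
be the range map. As in [1], the vectors $a_i-a_1$ span $\mathbb R^n$. We use this only for Proposition 1(ii), Theorem 4 and the discussion of computational cost.

The trajectory $x_1^\star,\dots,x_T^\star$ is an arbitrary deterministic sequence. With $\theta_t:=d(x_t^\star)$, the measurements and losses are
$$r^t=\theta_t+w^t,\qquad f_t(x):=\|d(x)-r^t\|^2 .$$
A random vector $w$ is *$\sigma$-sub-Gaussian* if $\mathbb E e^{\langle v,w\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v$. We assume that each $w^t$ is $\sigma$-sub-Gaussian given $w^1,\dots,w^{t-1}$, for some $\sigma>0$ of any size. This covers the independent $N(0,\sigma^2I)$ noise of [1].

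A *tracker* chooses $x_t\in\mathbb R^n$ from $r^1,\dots,r^{t-1}$, possibly with independent randomization. Its dynamic regret is
$$\mathrm{regret}(T):=\sum_{t=1}^T\Big(f_t(x_t)-\min_x f_t(x)\Big).$$

The tracker starts from an arbitrary guess $x_0$. We put $x_0^\star:=x_0$ and $\theta_0:=d(x_0)$, so that the error of the guess counts as the first move of the target. Define
$$\Delta_t:=\|\theta_t-\theta_{t-1}\|,\qquad D_1:=\sum_{t=1}^T\Delta_t,\qquad D_2:=\sum_{t=1}^T\Delta_t^2 .$$
Let $V:=\sum_t\|x_t^\star-x_{t-1}^\star\|$ and $S:=\sum_t\|x_t^\star-x_{t-1}^\star\|^2$. Each coordinate of $d$ is 1-Lipschitz, so
$$D_1\le\sqrt m\,V,\qquad D_2\le mS. \tag{1}$$

Expanding the square gives
$$f_t(x)-f_t(x_t^\star)=\|d(x)-\theta_t\|^2-2\langle w^t,d(x)-\theta_t\rangle. \tag{2}$$
Since $w^t$ has conditional mean zero, every tracker satisfies
$$\mathbb E\,\mathrm{regret}(T)=\Phi_T+\mathrm{excess}(T), \tag{3}$$
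where
$$\Phi_T:=\sum_{t=1}^T\mathbb E\big[f_t(x_t^\star)-\min f_t\big],\qquad \mathrm{excess}(T):=\sum_{t=1}^T\mathbb E\|d(x_t)-\theta_t\|^2 .$$
The *noise floor* $\Phi_T$ is the expected regret of predicting the true trajectory. By (3), no tracker does better.

## III. Global Contraction for TOA-Based Static Target Localization

Fix a location $z\in\mathbb R^n$. We measure the effect of a noise vector $w$ by
$$Z_z(w):=\sup_{y\in\mathbb R^n}\Big\{2|\langle w,d(y)-d(z)\rangle|-\tfrac14\|d(y)-d(z)\|^2\Big\}.$$
By the Cauchy–Schwarz inequality, $0\le Z_z(w)\le4\|w\|^2$, which is of order $m\sigma^2$. The next result replaces $m$ by $n$ for all anchor configurations. The results of this section are proved in the Appendix.

*Proposition 1:* Let $f(y)=\|d(y)-d(z)-w\|^2$.

(i) We have $f(z)-\min f\le Z_z(w)$. If $w$ is $\sigma$-sub-Gaussian, then $\mathbb E\exp\big(Z_z(w)/(C\sigma^2)\big)\le e^n$.

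(ii) If $w\sim N(0,\sigma^2I)$, then $\sigma^{-2}\,\mathbb E[f(z)-\min f]\to n$ as $\sigma\to0$, uniformly for $z$ in any compact set containing no anchor.

Thus $\Phi_T\le Cn\sigma^2T$ always, and $\Phi_T=(1+o(1))\,n\sigma^2T$ in the regime of (ii).

We now define the update. Set $\varepsilon:=2^{-11}$, $K:=2^{15}$ and
$$g(s):=\begin{cases}s/\varepsilon,& s\le\varepsilon^2,\\ \sqrt s,&\varepsilon^2\le s\le1,\\ (1+s)/2,& s\ge1.\end{cases}$$
All difference quotients of $g$ lie in $[1/2,1/\varepsilon]$.

**The update $U(x,r)$.** Given $x\in\mathbb R^n$ and $r\in\mathbb R^m$, let $R:=\|d(x)-r\|$. For each $\rho\in\{2^j:j\in\mathbb Z\}\cap[R/(2m),4R]$, do the following.

1) Put $\ell_i:=d_i(x)+\rho$ and $u_i(y):=d_i(y)^2/\ell_i$. Let $P$ be the orthogonal projector onto the column space of the $m\times(n+1)$ matrix with rows $(-2a_i^T,1)/\ell_i$. This space contains every difference $u(y)-u(y')$.

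2) Put $G_i(u):=\ell_i\,g(u_i/\ell_i)$. Starting from $u^0=u(x)$, compute
$$u^{k+1}=u^k-\varepsilon P\big(G(u^k)-r\big),\qquad k=0,\dots,K-1. \tag{4}$$

3) Choose $y_\rho\in\arg\min_y\|u(y)-u^K\|$.

Among $x$ and the points $y_\rho$, return one that minimizes $\|d(\cdot)-r\|$. Ties are broken by a fixed measurable rule.

There are at most $\log_2m+4$ values of $\rho$. Step 3 is a weighted squared-range problem, that is, a generalized trust region subproblem in the $n+1$ variables $(y,\|y\|^2)$. It can be solved globally by a simultaneous diagonalization and a scalar root search [9]–[11], and we treat this solution as exact. Apart from the root searches, an update costs $O(mn^2\log m)$ operations. The numerical constants are chosen to keep the proof short.

Our first main result is the following.

*Theorem 1:* There is an absolute constant $C_0\ge1$ with the following property. For all $x,z\in\mathbb R^n$ there is a function $\xi_{x,z}:\mathbb R^m\to[0,\infty)$ such that, for all $b,w\in\mathbb R^m$, the point $x^+=U(x,\,d(z)+b+w)$ satisfies
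$$\|d(x^+)-d(z)\|\le\tfrac12\|d(x)-d(z)\|+C_0\|b\|+\xi_{x,z}(w). \tag{5}$$
Moreover, $Z_z(w)\le\xi_{x,z}(w)^2\le C_0^2\|w\|^2$, and for $\sigma$-sub-Gaussian $w$,
$$\mathbb E\exp\big(\xi_{x,z}(w)^2/(C_0^2\sigma^2)\big)\le e^n. \tag{6}$$

The points $x$ and $z$ may be far apart or coincide with anchors, and the measurements may be negative. The vector $b$ will account for the motion of the target during an averaging window.

## IV. Minimax Dynamic Regret for TOA-Based Target Tracking

We begin with the tracker
$$x_1=x_0,\qquad x_{t+1}=U(x_t,r^t), \tag{7}$$
which has no parameter to tune.

*Theorem 2:* For every trajectory and every noise sequence, the tracker (7) satisfies
$$\mathrm{regret}(T)\le10D_2+C\sum_{t=1}^T\|w^t\|^2. \tag{8}$$
Under the noise model of Section II, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\mathrm{regret}(T)\le10D_2+C\sigma^2\big(nT+\ln(1/\delta)\big). \tag{9}$$

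*Proof:* Let $e_t:=\|d(x_t)-\theta_t\|$ and $\xi_t:=\xi_{x_t,x_t^\star}(w^t)$. Then $e_1=\Delta_1$, and (5) gives $e_{t+1}\le e_t/2+\xi_t+\Delta_{t+1}$. The triangle inequality in $\mathbb R^T$ yields
$$\Big(\sum_te_t^2\Big)^{1/2}\le2\sqrt{D_2}+2\Big(\sum_t\xi_t^2\Big)^{1/2}.$$
By (2), Proposition 1(i) and $Z_{x_t^\star}(w^t)\le\xi_t^2$, the regret in round $t$ is at most $\frac54e_t^2+2\xi_t^2$. Hence
$$\mathrm{regret}(T)\le10D_2+12\sum_t\xi_t^2 ,$$
which gives (8). Since $x_t$ is determined by the past, we may apply (6) conditionally in each round to get $\mathbb E\exp\big(\sum_t\xi_t^2/(C_0^2\sigma^2)\big)\le e^{nT}$. Markov's inequality gives (9). ∎

In the setting of [1], the steps have length at most a small number $v$ and $\|w^t\|\le c_0\sqrt m\sigma$. Then (1) and (8) give $10mvV+Cc_0^2m\sigma^2T$, which is $O(V+\sigma^2T)$.

To bring the regret down to the floor $\Phi_T$, we must average measurements over time. For each *scale* $h\in\{1,2,4,\dots\}$, split time into consecutive blocks of length $h$. Let $\bar r_h^k$ be the mean measurement in block $k$, and set
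$$y_h^0=x_0,\qquad y_h^k=U(y_h^{k-1},\bar r_h^k),\qquad x_{t,h}:=y_h^{\lfloor(t-1)/h\rfloor}.$$
The point $x_{t,h}$ is available before round $t$. All scales together use fewer than $2T$ updates.

*Proposition 2:* We have $\|d(x_{t,h})-\theta_t\|\le\beta_{t,h}+N_{t,h}$, where the $\beta_{t,h}\ge0$ are deterministic, $N_{t,h}\ge0$, and
$$\sum_{t=1}^T\beta_{t,h}\le ChD_1,\qquad\sum_{t=1}^T\beta_{t,1}^2\le CD_2,\qquad\mathbb E\exp\Big(\frac{hN_{t,h}^2}{4C_0^2\sigma^2}\Big)\le e^n .$$

*Proof:* Fix $h$, and let $\nu_k$ be the sum of $\Delta_t$ over the rounds $t\le T$ of block $k$. For a completed block, write $\bar r_h^k=\theta_{kh}+b+\bar w$, where $\bar w$ is the mean noise. Then $\|b\|\le\nu_k$, and $\bar w$ is $(\sigma/\sqrt h)$-sub-Gaussian given the earlier blocks.

Put $E_k:=\|d(y_h^k)-\theta_{kh}\|$, so that $E_0=0$. Theorem 1 with $z=x_{kh}^\star$ gives
$$E_k\le\tfrac12E_{k-1}+(C_0+1)\nu_k+\xi_k,\qquad\mathbb E\exp\big(h\xi_k^2/(C_0^2\sigma^2)\big)\le e^n .$$
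For $t$ in block $k+1$, the error of $x_{t,h}$ is at most $E_k+\nu_{k+1}$. We may therefore take
$$\beta_{t,h}:=(C_0+1)\sum_{j=1}^{k+1}2^{j-k}\nu_j,\qquad N_{t,h}:=\sum_{j=1}^k2^{j-k}\xi_j .$$
The two bounds on $\beta$ follow from Young's convolution inequality, since the geometric weights sum to at most 4 and each block has at most $h$ rounds. Finally, $N_{t,h}/2$ is a convex combination of $0,\xi_1,\dots,\xi_k$, so the last bound follows from Jensen's inequality. ∎

Fix a largest scale $H$. For $h\le H$, define
$$\lambda_h:=n+2\ln(H/h),\qquad\tau_h:=2C_0\sigma\sqrt{\lambda_h/h}.$$
The *$H$-tracker* predicts $x_t^H:=x_{t,\hat h}$, where $\hat h$ is the largest scale $h\le H$ such that
$$\|d(x_{t,h})-d(x_{t,h'})\|\le4\tau_{h'}\quad\text{for all scales }h'\le h. \tag{10}$$
The scale $h=1$ always qualifies.

The *adaptive tracker* predicts $x_t^H$ for a random scale $H\le T$, drawn afresh in round $t$ with probability
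$$p_{t,H}\propto\exp\Big(-\Omega^{-2}\sum_{s<t}f_s(x_s^H)\Big),\qquad\Omega:=16C_0\sigma\sqrt{n+2\ln T}.$$
It needs $\sigma$ and $T$, but no information about the trajectory. For a variation budget $A$, write
$$Q(A):=(n^2\sigma^4A^2T)^{1/3},\qquad H_A:=(\sigma\sqrt n\,T/A)^{2/3}.$$
Our second main result is the following.

*Theorem 3:* (i) Let $A>0$, and let $H$ be the largest scale not exceeding $\max\{1,H_A\}$. For every trajectory with $D_1\le A$, the $H$-tracker satisfies
$$\mathbb E\,\mathrm{regret}(T)\le\Phi_T+C\big(D_2+Q(A)\big).$$

(ii) For every trajectory, the adaptive tracker satisfies
$$\mathbb E\,\mathrm{regret}(T)\le\Phi_T+C\big(D_2+Q(D_1)+\sigma^2(n+\ln T)\ln\ln(8T)\big).$$

*Proof:* We first show that for every scale $H$, the $H$-tracker satisfies
$$\mathrm{excess}(T)\le C\big(D_2+n\sigma^2T/H+\sigma\sqrt{nH}\,D_1\big). \tag{11}$$
The thresholds $\tau_h$ decrease in $h$, and $\tau_{h/2}^2\le5\tau_h^2$. Fix $t$, and write $e_h:=\|d(x_{t,h})-\theta_t\|$. Call a scale $h$ *bad* if $e_h>2\tau_h$. For a bad scale, $\max\{\beta_{t,h},N_{t,h}\}>\tau_h$.

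If scale 1 is bad, then (10) gives
$$e_{\hat h}\le4\tau_1+e_1\le3e_1\le6\max\{\beta_{t,1},N_{t,1}\}.$$
Otherwise, let $h^*\le H$ be the largest scale such that no scale up to $h^*$ is bad. Then $h^*$ satisfies (10). Hence $\hat h\ge h^*$ and $e_{\hat h}\le6\tau_{h^*}$. Moreover, either $h^*=H$ or $2h^*$ is bad. In all cases,
$$e_{\hat h}^2\le36\tau_H^2+36\beta_{t,1}^2+180\sum_{h\le H}\Big(\tau_h\beta_{t,h}+N_{t,h}^2\mathbf 1\{N_{t,h}>\tau_h\}\Big). \tag{12}$$

For $\lambda\ge1$ and $Y\ge0$, we have $Y\mathbf 1\{Y>\lambda\}\le\lambda e^{Y-\lambda}$. Proposition 2 therefore gives
$$\mathbb E\big[N_{t,h}^2\mathbf 1\{N_{t,h}>\tau_h\}\big]\le\tau_h^2e^{n-\lambda_h}=\tau_h^2(h/H)^2 .$$
Substituting $h=2^{-j}H$, we find
$$\sum_{h\le H}\tau_h^2(h/H)^2\le\frac{4C_0^2\sigma^2}{H}\sum_{j\ge0}2^{-j}(n+2j)\le\frac{Cn\sigma^2}{H},$$
$$\sum_{h\le H}h\tau_h\le2C_0\sigma\sqrt H\sum_{j\ge0}\sqrt{2^{-j}(n+2j)}\le C\sigma\sqrt{nH}.$$
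Summing (12) over $t$ and using the bounds on $\beta$ proves (11).

For (i), note that $n\sigma^2T/H_A=\sigma\sqrt{nH_A}\,A=Q(A)$. If $H_A\ge1$, then $H_A/2<H\le H_A$ and the claim follows from (3) and (11). If $H_A<1$, then $H=1$ and $n\sigma^2T\le Q(A)$. The remaining term is $\sigma\sqrt nD_1\le\sigma\sqrt{nTD_2}\le n\sigma^2T+D_2$.

For (ii), put
$$\gamma:=\Omega^{-2},\qquad L_{t,H}:=\|d(x_t^H)-\theta_t\|^2,\qquad\bar L_t:=\sum_Hp_{t,H}L_{t,H}.$$
By (10) with $h'=1$, the vectors $d(x_t^H)$ for $H\le T$ lie within $\Omega$ of one another. We claim that
$$\sum_Hp_{t,H}\,e^{-\gamma L_{t,H}/2}\le e^{-\gamma\bar L_t/8}. \tag{13}$$
If $\max_HL_{t,H}\le4\Omega^2$, this follows from $e^{-s}\le1-s/4$ on $[0,2]$. Otherwise, the triangle inequality gives $\min_HL_{t,H}\ge\frac14\max_HL_{t,H}\ge\bar L_t/4$, and (13) follows again.

Let $W_t:=\sum_H\exp\big(-\gamma\sum_{s\le t}(f_s(x_s^H)-f_s(x_s^\star))\big)$. By (2), the noise assumption and $\gamma\sigma^2\le1/4$, the conditional mean of $W_t/W_{t-1}$ is at most the left side of (13). Jensen's inequality then gives
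$$\mathbb E\ln W_T\le\ln W_0-\frac\gamma8\sum_t\mathbb E\bar L_t .$$
On the other hand, keeping one term of $W_T$ gives $\mathbb E\ln W_T\ge-\gamma\sum_t\mathbb EL_{t,H}$ for each $H$. As $W_0\le1+\log_2T$, the adaptive tracker satisfies
$$\mathrm{excess}(T)\le8\min_{H\le T}\sum_t\mathbb EL_{t,H}+8\Omega^2\ln(1+\log_2T).$$
If $D_1>0$ and $H_{D_1}\le T$, bound the minimum by part (i) with $A=D_1$. Otherwise, apply (11) with the largest scale $H\le T$, which gives $C(D_2+n\sigma^2+Q(D_1))$. ∎

In particular, the excess is $o(T)$ at any constant noise level whenever $V$ and $S$ are $o(T)$.

We now prove a matching lower bound. Since $D_1^2/T\le D_2\le D_1^2$, it suffices to consider budgets $D_1\le A$ and $D_2\le B$ with $A^2/T\le B\le A^2$.

*Theorem 4:* Fix the anchors and a point $x_0$ that is not an anchor. There is $\sigma_0>0$, depending only on these data, such that the following holds for independent $N(0,\sigma^2I)$ noise with $\sigma\le\sigma_0$. If $A\ge\sigma\sqrt{n/T}$ and $A^2/T\le B\le A^2$, then for every tracker there is a trajectory with $D_1\le A$ and $D_2\le B$ on which
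$$\mathbb E\,\mathrm{regret}(T)\ge\Phi_T+c\big(B+Q(A)\big).$$

*Proof:* It suffices to force each of the two terms separately.

The map $d$ is continuous and unbounded, so there is $z$ with $\|d(z)-d(x_0)\|=\sqrt B$. Consider the trajectories that stay at $x_0$ and at $z$ from round 1 on. Both are admissible, and $x_1$ has the same law under both. One of them therefore has $\mathrm{excess}(T)\ge B/4$.

Write $H_*:=H_A$, so that $H_*\le T$. If $H_*<2$, then $Q(A)=H_*^2A^2/T\le4B$ and we are done. Assume $H_*\ge2$.

The Jacobian $J$ of $d$ at $x_0$ has rank $n$, because the vectors $x_0-a_i$ span $\mathbb R^n$. The map $F(v):=d\big(x_0+(J^TJ)^{-1/2}v\big)$ is continuously differentiable near $0$, and its derivative at $0$ is an isometry. Hence there is $\rho_0>0$ such that
$$\tfrac12\|v-v'\|\le\|F(v)-F(v')\|\le2\|v-v'\|\qquad(\|v\|,\|v'\|\le\rho_0).$$
Set $\sigma_0:=\rho_0/\sqrt n$.

Let $h:=\lfloor H_*/2\rfloor\in[H_*/4,H_*/2]$ and $\alpha:=A/(2\sqrt nT)=\sigma/(2H_*^{3/2})$. Form $\lfloor T/(2h)\rfloor\ge T/(4h)$ consecutive blocks of length $2h$. Give block $k$ an independent uniform sign vector $s_k\in\{\pm1\}^n$, and in its $j$th round set
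$$v_t:=\alpha\min\{j,2h-j\}\,s_k .$$
After the last block set $v_t:=0$. Take $x_t^\star=x_0+(J^TJ)^{-1/2}v_t$. Then $\|v_t\|\le\sigma\sqrt n\le\rho_0$ and $\Delta_t\le2\alpha\sqrt n=A/T$, so every such trajectory is admissible.

Let $\hat v_t$ minimize $\|F(v)-d(x_t)\|$ over $\|v\|\le\rho_0$. Then $\|\hat v_t-v_t\|\le4\|d(x_t)-\theta_t\|$.

Flipping one sign changes at most $2h$ of the vectors $\theta_t$, each by at most $4\alpha h$. The Kullback–Leibler divergence between the two laws of the data is thus at most $16\alpha^2h^3/\sigma^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Since $(y-\mu)^2+(y+\mu)^2\ge2\mu^2$ for all real $y$, any estimate of a coordinate that equals $\pm\mu$ under these two laws has average squared error at least $\mu^2/2$. Averaging over the signs and using $\sum_{j\le h}j^2\ge h^3/3$, we obtain
$$\sum_t\mathbb E\|\hat v_t-v_t\|^2\ge\frac T{4h}\cdot\frac{n\alpha^2h^3}{6}\ge\frac{n\sigma^2T}{1536\,H_*}=\frac{Q(A)}{1536}.$$
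Some choice of signs therefore gives $\mathrm{excess}(T)\ge cQ(A)$. ∎

Under the conditions of Theorem 4, the minimax excess is thus $\Theta(B+Q(A))$, with absolute constants and no logarithmic gap. The geometry enters only through $\sigma_0$. Dilating the anchors and $x_0$ dilates $\sigma_0$, so every noise level is covered by some configuration.

## V. Examples

*Example 1 (OGD needs a speed limit).* Take the anchors $(12,0)$, $(-12,0)$, $(0,13/2)$ and zero noise. The target starts at the known point $x_0=(0,-9)$, moves to $(0,16)$ in round 1 and stays there. Then $d(x_0)=(15,15,31/2)$ and $r^t=(20,20,19/2)$. Hence $f_t(x_0)=86$ and
$$\tfrac12\nabla f_t(x_0)=(4,3)+(-4,3)+(0,-6)=0 .$$
The Hessian there is $2\,\mathrm{diag}\big(\frac{26}{25}+\frac{12}{31},\frac{97}{75}\big)$, so $x_0$ is a spurious strict local minimum. OGD with any step sizes never leaves it, and neither does the online Newton method. Their regret is $86T$, although $V=25$. Thus the bound of [1] does not extend to arbitrary path variations. By (8), the tracker (7) has regret at most $860$ for all $T$.

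*Example 2 (Constant noise).* The first two experiments of [1] use constant noise and steps of length $0.0025/\sqrt t$, and the regret observed there is eventually linear. For such trajectories, $V=O(\sqrt T)$ and $S=O(\log T)$. Theorem 3 gives expected regret $\Phi_T+O(T^{2/3})$, while every tracker pays at least $\Phi_T$.

*Example 3 (A distant target).* Let $n\ge2$, place the anchors in the unit ball, and let the target have norm $L\ge2$. The analysis in [2] depends on the smallest eigenvalue of the sum of outer products of the unit anchor-to-target vectors. Testing a direction orthogonal to the target shows that this eigenvalue is at most $m/(L-1)^2$. Conditions (8) and (11) of [2] then allow only noise levels and speeds of order at most $1/L$. The bounds in Theorems 2 and 3 hold with the same constants for every $L$.

## VI. Conclusion and Future Work

The expected dynamic regret of TOA-based tracking consists of a floor $\Phi_T\le Cn\sigma^2T$, common to all trackers, and an excess whose minimax order we have determined. The upper bounds hold for all trajectories and noise levels, with constants independent of the anchors. They concern the loss: converting them into position errors still requires information about the geometry.

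Our absolute constants are large and we have not tested the trackers numerically, so a leaner update would be useful. It also remains to adapt Theorem 3 to unknown $\sigma$, and to find the optimal excess for a fixed configuration when $\sigma>\sigma_0$.

## Appendix

The proof of Proposition 1 rests on a packing bound for the set of range vectors.

*Lemma 1:* Let $0<\eta\le R$ and $z\in\mathbb R^n$. Suppose that $d(y_1),\dots,d(y_N)$ lie within distance $R$ of $d(z)$ and have pairwise distances greater than $\eta$. Then $N\le(5R/\eta)^{2n+2}$.

*Proof:* The vector $s(y):=(d_i(y)^2)_i$ is an affine function of $(y,\|y\|^2)$. Hence the convex hull $\mathcal K\subset[0,\infty)^m$ of all these vectors has dimension $k\le n+1$. Give $\mathcal K$ the metric $\|\sqrt s-\sqrt{s'}\|$, with square roots taken coordinatewise, and write $\mathcal B(s,\rho)$ for its closed balls. Each ball is a bounded relative neighborhood of its center in $\mathcal K$, so it has finite positive $k$-dimensional volume.

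The function $s'\mapsto\|\sqrt s-\sqrt{s'}\|^2=\sum_i\big(s_i+s_i'-2\sqrt{s_is_i'}\big)$ is convex and vanishes at $s$. For $0<\lambda\le1$, it follows that
$$s+\lambda^2\big(\mathcal B(s,\rho)-s\big)\subset\mathcal B(s,\lambda\rho),$$
and so $\operatorname{vol}\mathcal B(s,\lambda\rho)\ge\lambda^{2k}\operatorname{vol}\mathcal B(s,\rho)$.

The balls $\mathcal B(s(y_j),\eta/2)$ are disjoint subsets of $\mathcal B_0:=\mathcal B(s(z),3R/2)$, and $\mathcal B_0\subset\mathcal B(s(y_j),5R/2)$ for each $j$. Each of them therefore has volume at least $(\eta/(5R))^{2k}\operatorname{vol}\mathcal B_0$. ∎

*Proof of Proposition 1:* (i) The first claim follows by expanding the square as in (2). For the second, we use Dudley's tail bound [19, Theorem 8.1.6]. For a bounded set $\mathcal A\subset\mathbb R^m$ containing $0$, with covering numbers $\mathcal N(\eta)$, and for $u\ge0$, it gives
$$\sup_{v\in\mathcal A}|\langle w,v\rangle|\le C\sigma\Big(\int_0^\infty\sqrt{\ln\mathcal N(\eta)}\,d\eta+u\operatorname{diam}\mathcal A\Big)$$
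with probability at least $1-2e^{-u^2}$.

Let $M(R)$ be this supremum over the vectors $v=d(y)-d(z)$ with $\|v\|\le R$. By Lemma 1, the integral is at most $CR\sqrt n$. Hence $M(R)\le C_1\sigma R(\sqrt n+u)$ with the stated probability.

Fix $s\ge n$. For $j\ge0$, put $u_j:=2^j\sqrt s$ and $R_j:=64C_1\sigma u_j$. Outside an event of probability at most $2\sum_je^{-4^js}\le4e^{-s}$, we have $M(R_j)\le R_j^2/32$ for all $j$. In that case, if $R_{j-1}<\|v\|\le R_j$ for some $j\ge1$, then $2|\langle w,v\rangle|\le\|v\|^2/4$. If $\|v\|\le R_0$, then $2|\langle w,v\rangle|\le R_0^2/16$.

Thus $X:=Z_z(w)/(256C_1^2\sigma^2)$ satisfies $\Pr(X>s)\le4e^{-s}$ for $s\ge n$. Integration gives $\mathbb Ee^{X/2}\le e^{n/2}+4e^{-n/2}\le e^{2n}$, and so $\mathbb Ee^{X/4}\le e^n$.

(ii) It suffices to consider $\sigma_k\to0$ and $z_k\to z$, where $z$ is not an anchor. Write $w=\sigma_k\zeta$ with $\zeta\sim N(0,I)$, fix $\zeta$, and let $y_k$ minimize the corresponding loss $f^{(k)}$. Then $\|d(y_k)-d(z_k)\|\le2\sigma_k\|\zeta\|$. The map $d$ is continuous and proper, and it is injective by the spanning assumption. Hence $y_k\to z$.

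As $y,y'\to z$, we have $d(y)-d(y')=J(y-y')+o(\|y-y'\|)$, where the Jacobian $J$ at $z$ has rank $n$. So $(y_k-z_k)/\sigma_k$ is bounded, and
$$\sigma_k^{-2}\big(f^{(k)}(z_k)-\min f^{(k)}\big)\to\max_v\big\{2\langle\zeta,Jv\rangle-\|Jv\|^2\big\}.$$
The limit is the squared norm of the projection of $\zeta$ onto the range of $J$, and has mean $n$. The left side lies in $[0,\|\zeta\|^2]$, so dominated convergence applies. ∎

*Proof of Theorem 1:* Put
$$p:=d(x),\quad q:=d(z),\quad\omega:=b+w,\quad r:=q+\omega,\quad E:=\|p-q\|,\quad\rho_*:=\max_i|p_i-q_i|.$$
If $\rho_*>0$, let $\rho$ be the power of two in $[\rho_*,2\rho_*)$, and let $\ell,u,P,G$ be the objects that the update associates with $\rho$. If $\rho_*=0$, put $P:=0$. In both cases $P$ has rank at most $n+1$ and depends on $x$ and $z$, but not on $b$ or $w$.

Let $\Gamma:=4\|b\|^2+Z_z(w)$. For every $y$, the vector $v=d(y)-q$ satisfies
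$$2|\langle\omega,v\rangle|\le\tfrac12\|v\|^2+\Gamma. \tag{14}$$
Therefore $\|d(y)-r\|^2-\|\omega\|^2$ lies between $\frac12\|v\|^2-\Gamma$ and $\frac32\|v\|^2+\Gamma$. Since $x^+$ has the smallest loss among the candidates, every candidate $y$ satisfies
$$\|d(x^+)-q\|\le2\|d(y)-q\|+2\sqrt\Gamma. \tag{15}$$
It remains to find one good candidate. Recall that $R=\|p-r\|$.

*Case 1: $E>2R$.* Then $\langle\omega,p-q\rangle=E^2+\langle r-p,p-q\rangle\ge E^2/2$. By (14), $E\le\sqrt{2\Gamma}$, and we take the candidate $x$.

*Case 2: $\rho_*\le R/(2m)$.* Then $E\le\sqrt m\,\rho_*\le(E+\|\omega\|)/(2\sqrt m)$. Hence $E\le\|\omega\|/\sqrt m$, and we again take $x$.

*Case 3: neither holds.* Then $R/(2m)<\rho_*\le E\le2R$, so the update tries the value $\rho$. We show that
$$\|d(y_\rho)-q\|\le E/4+128\|P\omega\|. \tag{16}$$

Since $\rho\ge\rho_*$, we have $p_i,q_i\le\ell_i$ for every $i$. The triangle inequality gives $\rho_*\le\|x-z\|\le p_i+q_i$, also for every $i$. Hence
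$$\ell_i\le3p_i+2q_i\le3|p_i-q_i|+5q_i .$$
Let $\kappa:=1/32$ and $I:=\{i:q_i<\kappa\ell_i\}$. For $i\in I$, the last display gives $\ell_i\le4|p_i-q_i|$, so
$$\Big(\sum_{i\in I}\ell_i^2\Big)^{1/2}\le4E. \tag{17}$$
In words, the anchors whose distance to $z$ is much smaller than $\ell_i$ are controlled by the current error.

For $s\in[0,1]$, we have $0\le\sqrt s-g(s)\le\varepsilon/4$, and the difference vanishes for $s\ge\varepsilon^2$. Apply this with $s=q_i^2/\ell_i^2$. As $\varepsilon\le\kappa$, (17) gives
$$\|G(u(z))-q\|\le\varepsilon E .$$
Also, $|u_i(x)-u_i(z)|=|p_i-q_i|(p_i+q_i)/\ell_i$, so $\|u(x)-u(z)\|\le2E$.

The vectors $\delta^k:=u^k-u(z)$ lie in the range of $P$. We can write $G(u^k)-G(u(z))=M_k\delta^k$, where $M_k$ is diagonal with entries in $[1/2,1/\varepsilon]$. By (4),
$$\delta^{k+1}=P(\mathrm{Id}-\varepsilon M_k)\delta^k+\varepsilon P\big(\omega+q-G(u(z))\big),$$
and hence $\|\delta^{k+1}\|\le(1-\varepsilon/2)\|\delta^k\|+\varepsilon(\|P\omega\|+\varepsilon E)$. Since $(1-\varepsilon/2)^K\le e^{-8}\le\varepsilon$, we obtain $\|\delta^K\|\le4\varepsilon E+2\|P\omega\|$. The optimality of $y_\rho$ in step 3 now gives
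$$\|u(y_\rho)-u(z)\|\le2\|\delta^K\|\le8\varepsilon E+4\|P\omega\|. \tag{18}$$

To return to ranges, use the identity
$$|d_i(y)-q_i|\,(d_i(y)+q_i)=\ell_i|u_i(y)-u_i(z)| .$$
If $d_i(y)+q_i\ge\kappa\ell_i$, then $|d_i(y)-q_i|\le|u_i(y)-u_i(z)|/\kappa$. Otherwise, $i\in I$ and $|d_i(y)-q_i|\le\kappa\ell_i$. By (17) and (18),
$$\|d(y_\rho)-q\|\le(8\varepsilon/\kappa+4\kappa)E+4\|P\omega\|/\kappa,$$
which is (16).

Combining the three cases with (15), we get
$$\|d(x^+)-q\|\le E/2+256\|P\omega\|+5\sqrt\Gamma+2\|\omega\|/\sqrt m .$$
This proves (5) for any $C_0\ge268$, with
$$\xi_{x,z}(w):=256\|Pw\|+5\sqrt{Z_z(w)}+2\|w\|/\sqrt m .$$
Clearly $Z_z(w)\le\xi_{x,z}(w)^2\le268^2\|w\|^2$.

It remains to prove (6). If $\Pi$ is an orthogonal projector of rank $k$ and $\zeta\sim N(0,I)$ is independent of $w$, then
$$\mathbb Ee^{\|\Pi w\|^2/(4\sigma^2)}=\mathbb Ee^{\langle\Pi\zeta,w\rangle/(\sqrt2\sigma)}\le\mathbb Ee^{\|\Pi\zeta\|^2/4}=2^{k/2}.$$
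Taking $\Pi=P$ gives $\mathbb Ee^{\|Pw\|^2/(4\sigma^2)}\le2^{(n+1)/2}\le e^n$. Taking $\Pi=\mathrm{Id}$ and applying Jensen's inequality gives $\mathbb Ee^{\|w\|^2/(4m\sigma^2)}\le\sqrt2$. Finally,
$$\xi_{x,z}(w)^2\le C\big(\|Pw\|^2+Z_z(w)+\|w\|^2/m\big).$$
The last two moment bounds, Proposition 1(i) and the convexity of the exponential give (6) for a sufficiently large absolute constant $C_0$. ∎
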